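# The sharp exponent for noiseless mean-field games and control under dimension-free metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Hu and Long introduced a class of integral probability metrics in which empirical measures converge at rate $n^{-1/2}$ in every dimension. They used it to turn mean-field equilibria into $O(n^{-1/2})$-Nash equilibria. We show that this rate fails for the opposite passage, from $n$ optimizing players to their mean-field limit. Our players move without noise, start independently in the unit ball, and pay a quadratic control cost plus a running cost that is Lipschitz in time, state and the metric. For every $d\ge13$ we construct such a metric and such a game in $\mathbb R^d$ with the following property. For all large $n$, an exact Nash equilibrium has expected average cost at least $n^{-2/5-2/\log d}$ below that of every mean-field strategy. We also prove the upper bound $C(d^3/n)^{1/q}$ for every $q>5/2$. Thus $2/5$ is the supremum of the exponents valid in all dimensions. For interaction through the Wasserstein distance between $m$-dimensional marginals, $m\ge2$, the corresponding exponent is $1/(m+\frac12)$. In the example, optimal trajectories decode an error-correcting code.

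## 1 Introduction

A mean-field approximation replaces a large population by a probability measure, so its accuracy depends on how well a sample represents that measure. In the Wasserstein metric the sampling error is typically $n^{-1/d}$. Han, Hu and Long [9] avoid this dependence on $d$ by using the metrics
$$\mathrm D_\Phi(\mu,\mu')=\sup_{\varphi\in\Phi}\Big|\int\varphi\,\mathrm d(\mu-\mu')\Big|,$$
where $\Phi$ is uniformly Lipschitz and has Rademacher complexity of order $n^{-1/2}$. For convex games whose data are Lipschitz in $\mathrm D_\Phi$, they prove that the mean-field strategy is a $C/\sqrt n$-Nash equilibrium [9, Theorem 5.4]. Their first suggestion for future work is the mean-field limit of the $n$-player games themselves.

Results on mean-field control suggest that this limit should also have the rate of independent sampling. After the algebraic rate of [2], Daudin, Delarue and Jackson [4] obtained $n^{-1/2}$ for costs that are Lipschitz and semiconcave in a sufficiently weak Sobolev norm. Munoz [12] recently obtained the sampling rate for Wasserstein-Lipschitz costs when $d\ge2$. Those results concern nondegenerate noise. Cecchin, Daudin, Jackson and Martini [3] treat degenerate noise, and note that the value function then need not inherit regularity in weak norms. These papers evaluate the limiting value at the empirical initial measure. As in [9], we compare the finite system with a fixed limit law, so the error includes the effect of sampling the initial states.

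We show that, without noise, optimizing players can deviate from the limit by a polynomial factor more than independent ones. The exponent comes from the following count. At accuracy $\epsilon$, a test function can carry $\epsilon^{-2}$ bits. A player can travel a distance $\epsilon$ in time $\sqrt\epsilon$ while paying at rate $\epsilon$, so these bits can usefully be refreshed $\epsilon^{-1/2}$ times. This gives $\epsilon^{-5/2}$ bits, which is one per player when $\epsilon=n^{-2/5}$.

The difficulty is that a bit displayed for time $\sqrt\epsilon$ is worth only $\epsilon^{3/2}$. We therefore spread each bit over time with an error-correcting code. We then arrange for an optimal trajectory, in a space of fixed dimension, to decode it.

Several ideas come from earlier work. Recursive and tensor codes are used for decoding in small space by Gupta and Zhang [8] and by Gupta, Guruswami and Singhal [7]. Feldman [6] uses codes to make an empirical optimizer overfit. In the upper bound, we pass from Rademacher complexity to uniform covering numbers as in [13]. We also use the fact that taking infima does not increase these covering numbers, which is exploited for optimal transport in [10].

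In the noiseless model of Section 2 we prove the following.

1. For each $d\ge13$ there are a metric satisfying the criteria of [9] and a single game for which the gap to the mean-field value is at least $n^{-2/5-2/\log d}$ for all large $n$. The gap is attained by exact Nash equilibria. For the social optimum, it persists with a cost of the form $\frac12|\alpha|^2+F(t,\mu)$ (Theorem 4.1).

2. For every metric satisfying those criteria and every $q>5/2$, social optima and Nash equilibria have mean-field approximations with expected error at most $C(d^3/n)^{1/q}$, with $C$ independent of $d$ (Theorem 2.7).

3. For the Wasserstein distance between $m$-dimensional marginals, $m\ge2$, the supremum of the exponents valid in all ambient dimensions is $1/(m+\frac12)$. The exponent for independent sampling is $1/m$ (Theorems 2.7 and 4.1).

4. An additional bound on the increments of test functions restores every exponent below $1/2$. Lipschitz unit balls of reproducing kernel Hilbert spaces (RKHSs) and the Barron unit ball satisfy it (Appendix A).

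The constant $2$ in $2/\log d$ is not optimized. As stated, item 1 rules out the rate $n^{-1/2}$ once $\log d>20$.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B_R$ for the closed ball of radius $R$ about $0$, and $[l]=\{1,\dots,l\}$. The set $\mathcal P^1(\mathbb R^d)$ consists of the probability measures with finite first moment. For $\mathcal X=(x^1,\dots,x^n)$ and independent uniform signs $\xi_i$, put
$$\mathrm{Rad}_n(\Phi,\mathcal X)=\frac1n\mathbb E\sup_{\varphi\in\Phi}\Big|\sum_i\xi_i\varphi(x^i)\Big|.$$
The *entropy* of a class at scale $\epsilon$ is the logarithm of its covering number in the uniform norm. For $m\le d$, let $\mathrm{Lip}_m$ be the class of $1$-Lipschitz functions of the first $m$ coordinates that vanish at $0$. Then $\mathrm D_{\mathrm{Lip}_m}$ is the $1$-Wasserstein distance between the corresponding marginals.

## 2 Optimizing Players and Integral Probability Metrics

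The first assumption is [9, Assumption 2.2].

**Assumption 2.1** (function class).

(a) No nonzero finite signed measure annihilates $\Phi$.

(b) Every $\varphi\in\Phi$ is $A_1$-Lipschitz and satisfies $|\varphi(0)|\le A_2$.

(c) $\mathrm{Rad}_n(\Phi,\mathcal X)\le\frac{A_3}n\big(\sum_i(|x^i|^2+1)\big)^{1/2}$ for all $n$ and $\mathcal X$.

**Assumption 2.2** (cost). For some $K>0$, the function $f:[0,1]\times\mathbb R^d\times\mathcal P^1(\mathbb R^d)\to\mathbb R$ satisfies $|f(0,0,\delta_0)|\le K$ and
$$|f(t,x,\mu)-f(t',x',\mu')|\le K\big(|t-t'|+|x-x'|+\mathrm D_\Phi(\mu,\mu')\big).$$

A player controls the velocity $\alpha=\dot\gamma$ of a path $\gamma\in H^1([0,1];\mathbb R^d)$. Against a flow of measures $\nu=(\nu_t)$, the player pays
$$\mathcal C(\gamma;\nu)=\mathcal E(\gamma)+\int_0^1f(t,\gamma_t,\nu_t)\,\mathrm dt,\qquad \mathcal E(\gamma)=\frac12\int_0^1|\dot\gamma_t|^2\,\mathrm dt.$$
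The initial states $\boldsymbol\eta=(\eta^1,\dots,\eta^n)$ are independent, have a common law $\mu_0$ on $\mathbb B_1$, and are observed by all players.

**Definition 2.3.** For paths $\boldsymbol\gamma=(\gamma^1,\dots,\gamma^n)$, set
$$\bar\nu_t=\frac1n\sum_i\delta_{\gamma^i_t},\qquad J^i(\boldsymbol\gamma)=\mathcal C(\gamma^i;\bar\nu),\qquad \bar J=\frac1n\sum_iJ^i.$$
The paths form a *Nash equilibrium* if no player $i$ can lower $J^i$ by choosing another path with the same initial point. The *social optimum* $V_n(\boldsymbol x)$ is the infimum of $\bar J$ over paths starting at $\boldsymbol x$.

A *plan* is a probability measure $Q$ on paths with time marginals $Q_t$, such that $Q_0=\mu_0$ and $\int\mathcal E\,\mathrm dQ<\infty$. Put
$$J(Q)=\int\mathcal C(\gamma;Q_\cdot)\,\mathrm dQ,\qquad U(\mu_0)=\inf_QJ(Q),$$
$$\mathrm{Gap}(Q)=J(Q)-\int\inf_{\gamma_0=x}\mathcal C(\gamma;Q_\cdot)\,\mathrm d\mu_0(x).$$
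Mean-field equilibria are the plans with $\mathrm{Gap}(Q)=0$.

*Remark 2.4.* In [9, Section 5], the randomness comes from additive noise and the costs are convex in the state. Here it comes from the initial states, and convexity in the state is not assumed.

Set $L=K(1+2A_1)$ and $R=1+2L$. In this section we need only Assumptions 2.1(b) and 2.2, together with the following bound for some $p\ge2$:
$$\mathrm{Rad}_n(\Phi,\mathcal X)\le An^{-1/p}\qquad\text{for all }n\text{ and }\mathcal X\in\mathbb B_R^n.\tag{1}$$
Assumption 2.1(c) gives (1) with $p=2$. For $m\ge2$, the class $\mathrm{Lip}_m$ has entropy $O(\epsilon^{-m})$ on $\mathbb B_R$ [11]. By Lemma 2.5(b) below, it satisfies (1) for every $p>m$. Constants $C$ in this section depend on $K,A_1,A_2,A$ and the exponents, but not on $d$ or $n$.

Let $\Gamma=\{\gamma:|\gamma_0|\le1,\ \mathcal E(\gamma)\le2L^2\}$. This set is compact in the uniform norm. Its paths stay in $\mathbb B_R$ and satisfy $|\gamma_t-\gamma_s|\le2L|t-s|^{1/2}$.

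If $\mathcal E(\gamma)>2L^2$, then $\mathcal E(\gamma)>L\sup_t|\gamma_t-\gamma_0|$. Replacing such a path by the constant path $\gamma_0$ therefore strictly lowers any cost that equals $\mathcal E$ plus an $L$-Lipschitz functional. This applies to $J^i$ and to $n\bar J$. After integration over the replaced paths, the same estimate applies to $J(Q)$. Hence Nash equilibria lie in $\Gamma^n$, and all the infima above may be restricted to $\Gamma$.

### 2.1 Complexity Analysis for Value Functions

We collect three standard facts.

**Lemma 2.5.** Let $\mathcal H$ be a class of $C$-Lipschitz functions, bounded by $C$, on a subset of $\mathbb B_R$, $\mathbb B_R^2$ or $\mathbb B_R^3$. Scales $\epsilon$ range over $(0,1]$.

(a) For an i.i.d. sample $\mathcal X$, the expected supremum over $\mathcal H$ of the absolute difference between empirical and true means is at most $2\mathbb E\,\mathrm{Rad}_n(\mathcal H,\mathcal X)$.

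(b) If the entropy is at most $D\epsilon^{-r}$, with $D\ge1$ and $r>2$, then $\mathrm{Rad}_n(\mathcal H,\mathcal X)\le C(D/n)^{1/r}$.

(c) If $\mathrm{Rad}_n(\mathcal H,\mathcal X)\le(D/n)^{1/r}$ for all $n$ and $\mathcal X$, then the entropy is at most $Cd^2(1+D\epsilon^{-r})\log^2(2/\epsilon)$.

*Proof.* Claim (a) is symmetrization. Claim (b) is Dudley's entropy bound, with the integral truncated at $(D/n)^{1/r}$. Both tools are recalled in [9, Section 2].

For (c), if $n$ points are shattered with margin $\epsilon$ on both sides, their Rademacher complexity is at least $\epsilon$. So the fat-shattering dimension at scale $\epsilon$ is at most $D\epsilon^{-r}$. By [1, Lemma 3.5], a $[0,1]$-valued class with fat-shattering dimension $v$ at scale $\epsilon/4$ has entropy at most $C(1+v)\log^2(2S/\epsilon)$ on any $S$ points. Apply this, after rescaling, on a net of $S\le(C/\epsilon)^{3d}$ points, and use the Lipschitz bound. ∎

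Let $\bar\Phi$ be the convex hull of $\Phi\cup(-\Phi)$. Let $\mathcal G$ consist of the potentials
$$g(t,x)=f(t,x,\nu_t)+2K\varphi_t(x),$$
where $\nu$ is the flow of a probability measure on $\Gamma$ and $t\mapsto\varphi_t\in\bar\Phi$ is a step function. These potentials are $L$-Lipschitz in $x$. For $x\in\mathbb B_1$ define
$$v_g(x)=\inf_{\gamma_0=x}\Big\{\mathcal E(\gamma)+\int_0^1g(t,\gamma_t)\,\mathrm dt\Big\}.$$
The infimum is attained in $\Gamma$. The functions $v_g$ are uniformly bounded, and translating paths shows that they are $L$-Lipschitz.

**Proposition 2.6.** For $q>p+\frac12$, the class $\{v_g:g\in\mathcal G\}$ has entropy at most $Cd^3\epsilon^{-q}$.

*Proof.* Fix $r$ with $p<r<q-\frac12$. By (1) and Lemma 2.5(a), every probability measure on $\mathbb B_R$ is within $\epsilon$ in $\mathrm D_\Phi$ of an empirical measure on $\lceil C\epsilon^{-p}\rceil$ points. Move these points to an $\epsilon$-net of $\mathbb B_R$. This shows that, for fixed $t$, the class $\{f(t,\cdot,\mu):\mu(\mathbb B_R)=1\}$ has entropy at most $Cd\epsilon^{-r}$. By Lemma 2.5(b), the class
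$$\Psi_t=\{f(t,\cdot,\mu)+2K\varphi:\ \mu(\mathbb B_R)=1,\ \varphi\in\bar\Phi\}$$
has Rademacher complexity at most $C(d/n)^{1/r}$ on $\mathbb B_R$.

Divide $[0,1]$ into intervals of length $h=1/\lceil\epsilon^{-1/2}\rceil$. For $0\le j<1/h$ and $x,x'\in\mathbb B_R$, put
$$g_j(x,x')=\int_0^1g\big((j+s)h,(1-s)x+sx'\big)\,\mathrm ds.$$
Moving the supremum inside the integral shows that $\{g_j:g\in\mathcal G\}$ also has Rademacher complexity at most $C(d/n)^{1/r}$. By Lemma 2.5(c), its entropy is at most $Cd^3\epsilon^{-r}\log^2(2/\epsilon)$.

Now consider the discrete value
$$v^h_g(x)=\min_{x_0=x,\ x_j\in\mathbb B_R}\sum_j\Big[\frac{|x_{j+1}-x_j|^2}{2h}+h\,g_j(x_j,x_{j+1})\Big].$$
Changing each $g_j$ by at most $\epsilon$ changes $v^h_g$ by at most $\epsilon$. So $\{v_g^h\}$ has entropy at most $Ch^{-1}d^3\epsilon^{-r}\log^2(2/\epsilon)\le Cd^3\epsilon^{-q}$.

Finally, let $\tilde\gamma$ be the piecewise linear interpolant of $\gamma\in\Gamma$, and let $e=\|\dot\gamma-\dot{\tilde\gamma}\|_{L^2}$. Then $\mathcal E(\gamma)=\mathcal E(\tilde\gamma)+e^2/2$ and $\int_0^1|\gamma-\tilde\gamma|\le he$. Therefore
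$$0\le v_g^h-v_g\le\sup_{e\ge0}\,(Lhe-e^2/2)=L^2h^2/2\le C\epsilon.\qquad∎$$

### 2.2 Convergence Analysis for Optima and Equilibria

**Theorem 2.7.** Suppose that Assumptions 2.1(b) and 2.2 and the bound (1) hold, and let $q>p+\frac12$. There is a Borel function $Z_n\ge0$ on $\mathbb B_1^n$ with $\mathbb EZ_n(\boldsymbol\eta)\le C(d^3/n)^{1/q}$ such that the following hold.

(a) $V_n\ge U(\mu_0)-Z_n$ and $\mathbb EV_n(\boldsymbol\eta)\le U(\mu_0)+Cn^{-1/p}$. Consequently,
$$\mathbb E|V_n(\boldsymbol\eta)-U(\mu_0)|\le C(d^3/n)^{1/q}.$$

(b) For every Nash equilibrium $\boldsymbol\gamma$ starting at $\boldsymbol x\in\mathbb B_1^n$, there is a plan $Q$ with
$$|J(Q)-\bar J(\boldsymbol\gamma)|+\mathrm{Gap}(Q)+\int_0^1\mathrm D_\Phi(Q_t,\bar\nu_t)\,\mathrm dt\le Z_n(\boldsymbol x).$$

*Proof.* Let
$$Z(\boldsymbol x)=\sup_{g\in\mathcal G}\Big|\frac1n\sum_iv_g(x^i)-\int v_g\,\mathrm d\mu_0\Big|.$$
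This function is continuous. Proposition 2.6 and Lemma 2.5(a),(b) give $\mathbb EZ(\boldsymbol\eta)\le C(d^3/n)^{1/q}$.

Fix $\boldsymbol\gamma\in\Gamma^n$ starting at $\boldsymbol x$, and write $\mathcal D(Q)=\int_0^1\mathrm D_\Phi(Q_t,\bar\nu_t)\,\mathrm dt$. We claim that some plan satisfies
$$\int\mathcal C(\gamma;\bar\nu)\,\mathrm dQ+2K\mathcal D(Q)\le\bar J(\boldsymbol\gamma)+Z(\boldsymbol x).\tag{2}$$
For plans $Q$ on $\Gamma$ and step functions $\varphi$ with values in $\bar\Phi$, define
$$\mathcal L(Q,\varphi)=\int\mathcal C(\gamma;\bar\nu)\,\mathrm dQ+2K\int_0^1\!\!\int\varphi_t\,\mathrm d(Q_t-\bar\nu_t)\,\mathrm dt.$$
Both flows are uniformly continuous in $\mathrm D_\Phi$, so $\sup_\varphi\mathcal L$ is the left side of (2). For fixed $\varphi$, put $g(t,x)=f(t,x,\bar\nu_t)+2K\varphi_t(x)$. A measurable selection of optimal paths gives
$$\min_Q\mathcal L(Q,\varphi)=\int v_g\,\mathrm d\mu_0-2K\int_0^1\!\!\int\varphi_t\,\mathrm d\bar\nu_t\,\mathrm dt\le\bar J(\boldsymbol\gamma)+Z(\boldsymbol x).$$
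The inequality uses $\gamma^i$ as a competitor in $v_g(x^i)$. The plans on $\Gamma$ form a compact convex set, and $\mathcal L$ is affine in each variable and lower semicontinuous in $Q$. Fan's minimax theorem [5] gives $\min_Q\sup_\varphi\mathcal L=\sup_\varphi\min_Q\mathcal L$, which proves (2).

For (a), the left side of (2) is at least $J(Q)$, so $U(\mu_0)\le V_n+Z$. Conversely, draw $n$ independent paths from a plan $Q$ on $\Gamma$. Lemma 2.5(a) gives $\mathbb E\bar J\le J(Q)+2KAn^{-1/p}$. The last assertion follows from $|y|=y+2(-y)_+$.

For (b), let $v=v_g$ with $g(t,x)=f(t,x,\bar\nu_t)$. A unilateral deviation within $\Gamma$ changes $\bar\nu_t$ by at most $2RA_1/n$ in $\mathrm D_\Phi$. The Nash property thus gives $v(x^i)\le J^i\le v(x^i)+C/n$, and hence $|\bar J-\int v\,\mathrm d\mu_0|\le Z+C/n$.

Take $Q$ from (2), and put $X=\int\mathcal C(\gamma;\bar\nu)\,\mathrm dQ-\int v\,\mathrm d\mu_0\ge0$. Then $X+2K\mathcal D(Q)\le2Z+C/n$. Assumption 2.2 also gives
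$$\mathrm{Gap}(Q)\le X+2K\mathcal D(Q),\qquad\Big|J(Q)-\int v\,\mathrm d\mu_0\Big|\le X+K\mathcal D(Q).$$
So $Z_n=C(Z+1/n)$ has all the required properties. ∎

*Remark 2.8.* The direction studied in [9] keeps its rate in this model. Suppose the players draw independent paths from a mean-field equilibrium $Q$. The expected gain from a unilateral deviation is then at most $2K\,\mathbb E\mathcal D(Q)+C/n$, which is at most $C/\sqrt n$ under Assumption 2.1.

## 3 An Example of a Control Problem That Reads a Code

In this section we build a control problem for a single player, driven by an external signal. The initial points come in pairs. Whatever the signal, the two members of a pair must jointly pay a fixed amount. A suitable signal decides, separately for each pair, which member pays all of it.

### 3.1 The Construction

Fix $m\ge2$ and $d\ge5m+3$, and let $k$ be sufficiently large in terms of $d$. Set
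$$\kappa=d-m,\quad b=4\kappa,\quad B=16b,\quad T=B^{k+1},\quad M=T^{2m},\quad N=M\kappa^k.$$
Time is $\tau\in[0,T]$, and the state is $X=(y,w)\in\mathbb R^m\times\mathbb R^\kappa$. Bits are viewed both as elements of $\mathbb F_2$ and as real numbers.

**Codes.** For each $l$ there is a linear map $\mathbb F_2^l\to\mathbb F_2^{4l}$ that sends every nonzero vector to a vector of Hamming weight greater than $l/2$. Indeed, by Hoeffding's inequality, a uniformly random linear map fails on a given vector with probability at most $e^{-9l/8}<2^{-l}$.

Fix such a map $G$ for $l=\kappa$, with output coordinates indexed by $\{0,\dots,b-1\}$. For $r\in[\kappa]$ and $i\in[\kappa]^k$, put
$$\Delta_r=\min\{\mathrm{weight}(Gz):z[r]=1\},\qquad\Delta(i)=\prod_{j=1}^k\Delta_{i_j}.$$
Then $\kappa/2\le\Delta_r\le b$, so $(\kappa/2)^k\le\Delta(i)\le T$.

**Windows.** For $u\in\{0,\dots,b-1\}^k$, define
$$\tau(u)=\frac T2+\sum_{j=1}^ku_jB^j,\qquad I_u=[\tau(u),\tau(u)+\tfrac12]\subset[0,T].$$
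For $0\le j\le k$, a *$j$-block* is a family of windows obtained by fixing $u_{j+1},\dots,u_k$. Its *span* is the smallest interval containing them. The span starts at an integer and has length at most $bB^j$. For $j\ge1$, a $j$-block consists of $b$ sub-blocks, indexed by $u_j$, whose spans are disjoint.

**Cells.** Choose distinct points $y_1,\dots,y_{5M}$ in $(3\mathbb Z)^m\cap[0,15T^2]^m$. We call $c\le M$ a *data cell* and $c>M$ a *memory cell*. The bumps
$$\beta_{c,o}(y)=(1-4|y-y_c-oe_1|)_+,\qquad o\in\{0,1\},$$
have disjoint supports.

**Initial points.** A *label* is a triple $\lambda=(c,i,a)\in[M]\times[\kappa]^k\times\{0,1\}$. Choose points $w_0$ and $w_\lambda$ in $\mathbb Z^\kappa\cap[0,T^2]^\kappa$ at mutual distance at least $T^{3/2}$. There is room for them, because $\kappa\ge4m+3$ and $N\le T^{2m+1}$ give $(\sqrt T/2)^\kappa\ge2N+1$ for large $k$.

The *reader* with label $\lambda=(c,i,a)$ starts at $(y_c,w_\lambda)$. A *memory player* in cell $c>M$ starts at $(y_c,w_0)$. A path is *confined* if it stays within distance $T^{5/4}$ of its initial point.

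**Admissible states.** For $z=(z_1,\dots,z_k)\in(\mathbb F_2^\kappa)^k$ and a label $\lambda=(c,i,a)$, write $a_j=z_j[i_j]$ for $1\le j\le k$. We say that $z$ is *admissible for $(u,\lambda)$, with output $a_0$*, if
$$a_k=a,\qquad a_{j-1}=(Gz_j)[u_j]\quad(1\le j\le k).\tag{3}$$
We represent such a state by the lattice point
$$\Big(y_c+a_0e_1,\ w_\lambda+\sum_{j=1}^k\rho_jz_j\Big),\qquad\rho_j=4bB^j.\tag{4}$$
Since $\sum_{l<j}\rho_l\le\rho_j/4$, two states with the same label and different $z_j$ differ by at least $3bB^j$ in some coordinate of $w$.

Let $S_u\subset\mathbb Z^d$ consist of the points (4) for all labels, together with the points $(y_c+oe_1,w_0)$ for $c>M$ and $o\in\{0,1\}$. If a confined reader comes within $1/4$ of a point of $S_u$, that point carries the reader's own label.

**The potential.** Let $\psi$ be the $1$-periodic function equal to $0$ on $[0,\frac12]$ and to $\frac12\sin^2(2\pi\tau)$ on $[\frac12,1]$. Its derivative is Lipschitz, $|\psi''|\le40$ almost everywhere, and its variation over a period is $1$. Let $\chi$ be the symmetric tent function supported on $[0,\frac12]$, with height $4$ and integral $1$.

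Write $\bar X_r=\mathrm{dist}(X_r,\mathbb Z)$. For $s\in[0,1]^M$, define
$$\Pi(y,s)=\sum_{c\le M}\sum_{o\in\{0,1\}}|s_c-o|\,\beta_{c,o}(y),\qquad P_u(X,s)=\min\{1,4\,\mathrm{dist}(X,S_u)\}+\Pi(y,s),$$
$$W(\tau,X,s)=\sum_{r=1}^d\Big(40|\bar X_r-\psi(\tau)|-\tfrac12\psi'(\tau)^2\Big)+\sum_u\chi(\tau-\tau(u))P_u(X,s).$$
The first sum will make lattice motion free. The second charges a player who is in an inadmissible state or whose output disagrees with $s$.

The function $W$ is bounded and Lipschitz in $(\tau,X)$, with constants depending only on $d$. It is $4$-Lipschitz in $s$ for the maximum norm. A *signal* is a measurable map $s:[0,T]\to[0,1]^M$, and the associated action is
$$\mathcal A_s(X)=\int_0^T\Big(\tfrac12|\dot X|^2+W(\tau,X(\tau),s(\tau))\Big)\mathrm d\tau.$$

### 3.2 The Optimal Paths

For a message $Y\in\mathbb F_2^{[\kappa]^k}$, let $\hat Y=G^{\otimes k}Y$. The coordinates of $\hat Y$ are indexed by $u$.

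**Theorem 3.1.**

(a) $\mathcal A_s(X)\ge0$ for every signal and every path.

(b) If $X^0,X^1$ are confined paths of the readers $(c,i,0)$ and $(c,i,1)$, then for every signal
$$\mathcal A_s(X^0)+\mathcal A_s(X^1)\ge\Delta(i).$$

(c) Suppose that $s_c=\hat Y(u)$ on each $I_u$. Among confined paths of the reader $(c,i,a)$, the least action is attained. It equals $0$ if $a=Y(i)$ and $\Delta(i)$ otherwise. Some minimizer sits at a point (4) throughout each window.

(d) Given any bits $o(u)$, a memory player in cell $c$ has a confined path that sits at $(y_c+o(u)e_1,w_0)$ throughout each $I_u$ and has zero action for every signal.

*Proof.* For (a), note that $|\dot X_r|=|\dot{\bar X}_r|$ almost everywhere. Since $\psi'(0)=\psi'(T)=0$, integration by parts gives
$$\int_0^T\tfrac12\big(\dot X_r^2-\psi'^2\big)=\int_0^T\tfrac12(\dot{\bar X}_r-\psi')^2-\int_0^T\psi''(\bar X_r-\psi).$$
As $|\psi''|\le40$, we obtain
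$$\mathcal A_s(X)\ge\int_0^Te_X\,\mathrm d\tau,\qquad e_X=\sum_r\tfrac12(\dot{\bar X}_r-\psi')^2+\sum_u\chi(\tau-\tau(u))P_u(X,s)\ge0.\tag{5}$$

For (b), call a time $\tau\in I_u$ *legal* if both paths are at distance less than $1/4$ from $S_u$. At a legal time, their nearest points determine admissible states $z^0,z^1$ and bits $a_j^0,a_j^1$.

If a reader is at distance $\delta<1/4$ from an admissible point with output $o$, then
$$P_u\ge4\delta+|s_c-o|(1-4\delta)\ge|s_c-o|.$$
At distance at least $1/4$ from $S_u$ we have $P_u\ge1$. Hence
$$P_u(X^0,s)+P_u(X^1,s)\ge1\quad\text{unless $\tau$ is legal and }a_0^0=a_0^1.\tag{6}$$

We prove the following claim by induction on $j$:

*If $a_j^0\ne a_j^1$ at every legal time of a $j$-block, then the integral of $e_{X^0}+e_{X^1}$ over its span is at least $\prod_{l\le j}\Delta_{i_l}$.*

For $j=0$ this follows from (6) and $\int\chi=1$. For $j\ge1$ there are three cases.

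- *The block has no legal time.* Then all $b$ sub-blocks satisfy the induction hypothesis, and $b\ge\Delta_{i_j}$.

- *One of $z_j^0,z_j^1$ takes two values at legal times of the block.* Then some coordinate $X_r$ of that path has variation at least $3bB^j-\frac12$ on the span. We have
$$|\dot X_r|\le|\psi'|+\tfrac12+\tfrac12(\dot{\bar X}_r-\psi')^2.$$
The first two terms integrate to at most $\frac32bB^j$. So the last term integrates to at least $\frac32bB^j-\frac12\ge b^j$, which suffices.

- *There are legal times, and $z_j^0,z_j^1$ are constant on them.* These two vectors differ in coordinate $i_j$, so $Gz^0_j$ and $Gz^1_j$ differ in at least $\Delta_{i_j}$ positions. By (3), each corresponding sub-block satisfies the induction hypothesis. Their spans are disjoint, so the bounds add.

This proves the claim. For $j=k$ its hypothesis holds because the two labels have different bits $a$. Together with (5), this gives (b).

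For (c) and (d), call $X$ a *walk* if $\bar X_r=\psi$ for all $r$. A walk rests at a lattice point during the first half of each period. In the second half, each coordinate moves to an adjacent half-integer, and then either returns or continues to the next integer. Thus any lattice sequence with steps in $\{-1,0,1\}^d$ is realized by a walk. The action of a walk is
$$\sum_u\int\chi(\tau-\tau(u))P_u(X,s)\,\mathrm d\tau.$$
Claim (d) follows, since $P_u$ vanishes at the memory points.

For (c), suppose first that $a=Y(i)$. Put $Y_j=(\mathrm{Id}^{\otimes j}\otimes G^{\otimes(k-j)})Y$, and in window $u$ use the state
$$z_j[r]=Y_j(i_1,\dots,i_{j-1},r,u_{j+1},\dots,u_k).$$
Then $z_k[i_k]=Y(i)$ and
$$(Gz_j)[u_j]=Y_{j-1}(i_1,\dots,i_{j-1},u_j,\dots,u_k).$$
So (3) holds, with output $\hat Y(u)$.

These states can be joined by a walk. Reaching the first one requires at most $2\rho_k=T/2$ steps. Between consecutive windows, let $j$ be the highest index at which $u$ changes. Only $z_1,\dots,z_{j-1}$ and the output can change, so each coordinate needs at most $B^j/2$ steps. At least $B^j-bB^{j-1}$ steps are available. If each coordinate heads directly for its next target, the walk stays within $\sqrt d\,T$ of its start and is confined. Its action is $0$, which is optimal by (a).

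Now suppose that $a\ne Y(i)$. Let $z^{(j)}$ attain the minimum defining $\Delta_{i_j}$, and put
$$Y'=Y+z^{(1)}\otimes\dots\otimes z^{(k)}.$$
Then $Y'(i)=a$, and $\hat Y'$ differs from $\hat Y$ in exactly $\Delta(i)$ positions. The walk built from $Y'$ therefore has action $\Delta(i)$. It is optimal by (b), because the other reader of the pair can achieve $0$. ∎

## 4 Application to Mean-Field Games and Control

We now let the memory players generate the signal. In the limit, the two readers of a pair have equal mass, so the choice of message does not affect the average cost. In a finite sample, the message can favor the readers who are actually present.

**Theorem 4.1.** Let $m\ge2$ and $d\ge5m+3$. There are a probability measure $\mu_0$ on $\mathbb B_1\subset\mathbb R^d$ and a cost $f$, satisfying Assumption 2.2 with $K=1$ and $\Phi=\mathrm{Lip}_m$, with the following properties.

(a) For all sufficiently large $n$, there is a Nash equilibrium $\boldsymbol\gamma$ starting at $\boldsymbol\eta$, and depending measurably on it, such that
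$$\mathbb EV_n(\boldsymbol\eta)\le\mathbb E\bar J(\boldsymbol\gamma)\le U(\mu_0)-n^{-\frac2{2m+1}-\frac2{\log d}}.$$

(b) If $m=2$, then $f$ also satisfies Assumption 2.2, with $K=1$, for a class $\Phi$ that satisfies Assumption 2.1 with $A_1=A_2=1$ and $A_3=4$.

(c) For the class in (b), the state-independent cost $F(t,\mu)=\int f(t,x,\mu)\,\mathrm d\mu(x)$ satisfies Assumption 2.2 with $K=3$. It has the same values $V_n$ and $U$ as $f$.

*Proof.* We use one copy of Section 3 for each $k\ge k_0$ and call it *stage $k$*. Here $k_0$ is sufficiently large in terms of $d$. Constants in this proof may depend on $d$, but not on $k$, $k_0$ or $n$. We omit the index $k$ when it is clear.

**Step 1: The initial law and the cost.** Set
$$\epsilon_k=4^{-k}T^{-2},\qquad\theta_k=\epsilon_k^2T^2=16^{-k}T^{-2},\qquad\omega_k=2^{k_0-1-k}.$$
Then $\sum_{k\ge k_0}\omega_k=1$ and $\omega_k\ge2^{-k}$. The coordinates of stage $k$ are given by
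$$t=\tau/T,\qquad x=4\cdot2^{-k}e_1+\epsilon_kX,\qquad X=(y,w).$$

The slabs $\Sigma_k=\{|x_1-4\cdot2^{-k}|\le2^{-k}\}$ satisfy $\mathrm{dist}(\Sigma_j,\Sigma_k)\ge2^{-j-1}$ for $j<k$. Let $\zeta_k$ be a $2^{k+1}$-Lipschitz function of $x_1$ with values in $[0,1]$, equal to $1$ on the middle half of $\Sigma_k$ and to $0$ outside $\Sigma_k$.

All initial points and confined paths of stage $k$ lie within $C4^{-k}$ of $4\cdot2^{-k}e_1$. They therefore lie in $\mathbb B_1\cap\{\zeta_k=1\}$. Likewise, $\zeta_k=1$ on the supports of the bumps of stage $k$.

Let $\mu_0$ give mass $\omega_k/(4N)$ to the initial point of each of the $2N$ readers of stage $k$. Let it give mass $\omega_k/(8M)$ to each of the $4M$ initial memory points.

Choose a code $G':\mathbb F_2^M\to\mathbb F_2^{4M}$ as in Section 3.1, with output coordinates indexed by the memory cells. For $\sigma\in\mathbb F_2^M$, let $O_\sigma\subset\mathbb R^{4M}$ be the closed orthant whose coordinates are nonnegative where $G'\sigma$ equals $1$ and nonpositive elsewhere. Define
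$$H_c(\mu)=\int(\beta_{c,1}-\beta_{c,0})(y)\,\mathrm d\mu(x)\qquad(c>M),$$
$$s_c(\mu)=\min\Big\{1,\ \frac{32}{\omega_k}\,\mathrm{dist}_{\ell^1}\Big(H(\mu),\bigcup_{\sigma:\,\sigma_c=0}O_\sigma\Big)\Big\}\qquad(c\le M).$$
Distinct codewords differ in more than $M/2$ positions. Consequently,
$$s(\mu)=\sigma\quad\text{if }H(\mu)\in O_\sigma\text{ and either }\sigma=0\text{ or }\min_c|H_c(\mu)|\ge\frac{\omega_k}{16M}.\tag{7}$$
The cost is
$$f(t,x,\mu)=\sum_{k\ge k_0}\theta_k\zeta_k(x)\,W(\tau,X,s(\mu)),\tag{8}$$
where each summand uses the objects and coordinates of its own stage.

**Step 2: Regularity, and claims (b) and (c).** Let $\Phi_k$ consist of the functions
$$x\mapsto\frac{\epsilon_k}4\sum_{c\le5M}\sum_{o\in\{0,1\}}r_{c,o}\beta_{c,o}(y),\qquad|r_{c,o}|\le1.$$
The bumps have disjoint supports, so $\Phi_k\subset\mathrm{Lip}_m$. Moreover,
$$\|H(\mu)-H(\mu')\|_1\le\frac4{\epsilon_k}\mathrm D_{\Phi_k}(\mu,\mu').$$
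The $k$-th summand of (8) thus has Lipschitz constants at most
$$C\theta_kT,\qquad C\theta_k(\epsilon_k^{-1}+2^k),\qquad\frac{C\theta_k}{\omega_k\epsilon_k}$$
in $t$, $x$ and $\mathrm D_{\Phi_k}$ respectively. Each is at most $C2^{-k}$. Also $f(t,0,\mu)=0$. For large $k_0$, Assumption 2.2 therefore holds with $K=1$ for every class containing $\Phi_*=\bigcup_k\Phi_k$.

Now let $m=2$, so that $\epsilon_k\sqrt M=4^{-k}$. Given $n$ points, let $n_{c,o}$ be the number in the support of $\beta_{c,o}$. The Cauchy–Schwarz inequality gives
$$n\,\mathrm{Rad}_n(\Phi_k,\mathcal X)\le\frac{\epsilon_k}4\sum_{c,o}\sqrt{n_{c,o}}\le\frac{\epsilon_k}4\sqrt{10Mn}\le4^{-k}\sqrt n.$$
Summing over $k$ yields $\mathrm{Rad}_n(\Phi_*,\mathcal X)\le n^{-1/2}$.

Let $\ell(t,x)$ be the function (8) with the terms $\Pi$ deleted. For large $k_0$ it is bounded by $1$ and is $1$-Lipschitz in each variable. Since
$$\sup_t\Big|\sum_i\xi_i\ell(t,x^i)\Big|\le\Big|\sum_i\xi_i\ell(0,x^i)\Big|+\int_0^1\Big|\sum_i\xi_i\partial_t\ell(t,x^i)\Big|\mathrm dt,$$
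the class $\{\ell(t,\cdot):t\in[0,1]\}$ has Rademacher complexity at most $2n^{-1/2}$.

Let $\Phi$ be the union of $\Phi_*$, this class, and the unit ball of the RKHS with kernel $e^{-|x-x'|^2/2}$. That ball separates finite signed measures. Its members are $1$-Lipschitz and bounded by $1$, and its Rademacher complexity is at most $n^{-1/2}$. This proves (b).

The difference $f(t,\cdot,\mu)-\ell(t,\cdot)$ has the form $\sum_k16\cdot4^{-k}\varphi_k$ with $\varphi_k\in\Phi_k$. Hence
$$\Big|\int f(t,\cdot,\mu)\,\mathrm d(\nu-\nu')\Big|\le2\mathrm D_\Phi(\nu,\nu'),$$
and $F$ satisfies Assumption 2.2 with $K=3$. Replacing $f$ by $F$ changes neither $\bar J$ nor $J$. This proves (c).

**Step 3: A lower bound for every plan.** Fix a flow $\nu$. For a confined path of stage $k$, a change of variables gives
$$\mathcal C(\gamma;\nu)=\frac{\theta_k}T\mathcal A_s(X),\qquad s(\tau)=s(\nu_{\tau/T}).\tag{9}$$

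Suppose instead that $\gamma$ starts at an atom of stage $k$ and is not confined. Then $D=\sup_t|\gamma_t-\gamma_0|$ satisfies $D^2>\theta_k\sqrt T$, and $\mathcal E(\gamma)\ge D^2/2$. We have $|f|\le C\theta_j$ on $\Sigma_j$, and $f=0$ outside the slabs.

For $j\ge k$ we have $C\theta_j\le C\theta_k\le D^2/4$. If the path meets $\Sigma_j$ with $j<k$, then $D\ge2^{-j-1}$, and again $C\theta_j\le D^2/4$. Thus
$$\mathcal C(\gamma;\nu)\ge D^2/4\ge\theta_k\qquad\text{for every unconfined path.}\tag{10}$$

Put $\Lambda_{k,i}=\theta_k\Delta(i)/T\le\theta_k$. By (9), (10) and Theorem 3.1(a),(b), every path from an atom of $\mu_0$ has nonnegative cost. Furthermore, any two paths of the readers $(c,i,0)$ and $(c,i,1)$ have total cost at least $\Lambda_{k,i}$. These two readers have equal mass. Taking $\nu$ to be the flow of an arbitrary plan, we obtain
$$U(\mu_0)\ge U_*:=\sum_{k\ge k_0}\frac{\omega_k}{4N}\sum_{c\le M}\sum_{i\in[\kappa]^k}\Lambda_{k,i}.\tag{11}$$

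**Step 4: A family of exact Nash equilibria.** Fix a realization of $\boldsymbol\eta$. Call stage $k$ *full* if each of its initial memory points is occupied by at least $n\omega_k/(16M)$ players. At each full stage choose arbitrary messages $Y_1,\dots,Y_M$. At the other stages take all messages to be zero. Put $\sigma(u)=(\hat Y_c(u))_{c\le M}$.

Memory players in cell $c$ follow the path of Theorem 3.1(d) with $o(u)=(G'\sigma(u))[c]$. Readers in cell $c$ follow the minimizer of Theorem 3.1(c) for the message $Y_c$. During the windows of a stage, only its memory players contribute to its vector $H$. By (7), its signal equals $\sigma(u)$ on $I_u$.

Memory players therefore pay $0$. A reader $(c,i,a)$ pays $0$ if $a=Y_c(i)$, and pays $\Lambda_{k,i}$ otherwise.

We check that no deviation is profitable. Memory players cannot improve, because costs are nonnegative against every flow. By (10), readers cannot improve with an unconfined path.

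Consider a confined deviation by a reader. Outside the windows, its running cost does not depend on the signal. During a window, the deviation can change $H$ only while the reader is in the support of a memory bump. At such a point $\Pi(y,s)=0$ for every $s$. So the deviation costs exactly what it would cost against the original signal, and by Theorem 3.1(c) it is not profitable.

**Step 5: Choosing the messages.** Given a large $n$, choose $k$ with $N_{k-1}<n\le N_k$. Let $n_{c,i,a}$ count the readers of this stage with label $(c,i,a)$. If the stage is full, set $Y_c(i)=1$ exactly when $n_{c,i,1}=1$ and $n_{c,i,0}=0$. Set all other message bits, at all stages, to zero. This selection is measurable, since $\mu_0$ is atomic.

If all messages were zero, the expected average cost would be $U_*$. Let $S\le n$ be the number of pairs $(c,i)$ with $n_{c,i,1}=1$ and $n_{c,i,0}=0$. When stage $k$ is full, our choice lowers the average cost by at least $(S/n)\min_i\Lambda_{k,i}$. Since $n\le N$,
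$$\frac{\mathbb ES}n=\frac{\omega_k}4\Big(1-\frac{\omega_k}{2N}\Big)^{n-1}\ge\frac{\omega_k}8.$$
Also $n>N/(\kappa B^{2m})$, so $n\omega_k/M\ge C^{-1}(\kappa/2)^k$. For large $n$, Chernoff's bound gives
$$\mathbb P(\text{stage $k$ is not full})\le4M\exp\Big(-\frac{n\omega_k}{64M}\Big)\le\frac{\omega_k}{16}.$$
Using (11) and $\kappa^k=64^{-k}T/B$, we conclude that
$$U(\mu_0)-\mathbb E\bar J(\boldsymbol\gamma)\ge\frac{\omega_k}{16}\cdot\frac{\theta_k}T\Big(\frac\kappa2\Big)^k\ge C^{-1}64^{-2k}T^{-2}.\tag{12}$$

It remains to express this in terms of $n$. From $n>N_{k-1}=(B^{2m}\kappa)^k/\kappa$ and $B^{2m}\kappa\ge d^5$, we get
$$T^{2m+1}\le C\,64^kn,\qquad d^{5k}\le Cn.$$
Since $2/(2m+1)\le2/5$, the right side of (12) is at least
$$C^{-1}64^{-12k/5}\,n^{-\frac2{2m+1}}\ \ge\ C^{-1}n^{-\frac2{2m+1}-\frac{12\log64}{25\log d}}.$$
Finally, $\frac{12}{25}\log64<2$, which absorbs the constant for large $n$ and proves (a). ∎

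*Remark 4.2.* The bound in (a) compares the equilibrium with every plan, including all approximate mean-field equilibria. Letting $d$ grow shows that neither part of Theorem 2.7 can hold in all dimensions with an exponent above $2/5$ under Assumption 2.1. For $\mathrm{Lip}_m$, the same is true of exponents above $1/(m+\frac12)$. This remains so even if the constant may depend on $d$, $\Phi$, $f$ and $\mu_0$.

*Remark 4.3.* The empirical measure of $n$ paths is a plan for the empirical initial law. Hence $U(\frac1n\sum_i\delta_{\eta^i})\le V_n(\boldsymbol\eta)$; compare [3]. If $m=2$ and $\log d>20$, the value function $U$ of the example is therefore not Lipschitz in *any* metric satisfying Assumption 2.1, although its running cost is Lipschitz in one.

*Remark 4.4.* Suppose that additive noise with constant volatility $\Sigma$ is introduced. Keeping the controls fixed, this changes expected costs by at most $C\|\Sigma\|_F$. So the gap between the two optimal control values decreases by at most $C\|\Sigma\|_F$. Under Assumption 2.1, no estimate of this gap with exponent above $2/5$ can hold in every dimension uniformly over small nondegenerate $\Sigma$. We make no claim about a fixed nondegenerate $\Sigma$.

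## 5 Conclusion

For noiseless games and control problems with quadratic control cost and Lipschitz running cost, the criteria of Han, Hu and Long still remove the curse of dimensionality. However, the supremum of the exponents they guarantee in all dimensions drops from $1/2$ to $2/5$. For interaction through an $m$-dimensional marginal, $m\ge2$, the remaining coordinates can add up to half a dimension to the rate, and no more.

We have not determined the best exponent for a given $d$, or the smallest dimension in which $n^{-1/2}$ fails. The Nash equilibria in Theorem 4.1 use a cost that is not convex in the player's own state. We do not know whether the same loss occurs for equilibria under the convexity conditions of [9].

## Appendix A Discussion on Theorem 2.7

Assumption 2.1 bounds the complexity of the values of test functions. It does not require increments over short distances to have small complexity. Adding that requirement removes the loss in the exponent.

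**Proposition A.1.** In the setting of Theorem 2.7, suppose also that
$$\frac1n\mathbb E\sup_{\varphi\in\Phi}\Big|\sum_i\xi_i\big(\varphi(x^i)-\varphi(y^i)\big)\Big|\le A\delta n^{-1/p}\tag{13}$$
whenever $x^i,y^i\in\mathbb B_R$ and $|x^i-y^i|\le\delta$ for all $i$. Then the conclusions of that theorem hold for every $q>p$.

*Proof.* It suffices to prove Proposition 2.6 for $q>p$. We do this by covering the functionals $\gamma\mapsto\int_0^1g(t,\gamma_t)\,\mathrm dt$ uniformly on $\Gamma$. Let $\epsilon\le\frac12$, $l=\lceil2\log_2(1/\epsilon)\rceil$ and $\epsilon'=\epsilon/(l+1)$.

First consider the flow $\nu$. For $t<1$, put $t_j=2^{-j}\lfloor2^jt\rfloor$. Then $\nu_t$ is within $C\epsilon$ in $\mathrm D_\Phi$ of
$$\nu_{t_l}=\nu_0+\sum_{j=1}^l(\nu_{t_j}-\nu_{t_{j-1}}).$$
At level $j$ there are at most $2^j$ increments. Each is an average of terms $\delta_x-\delta_y$ with $|x-y|\le C2^{-j/2}$. By (13), Lemma 2.5(a) and $p\ge2$, it can be approximated within $\epsilon'$, uniformly on $\Phi$, by an equally weighted average of at most $1+C2^{-j}(\epsilon')^{-p}$ such terms. By (1), the measure $\nu_0$ needs $C(\epsilon')^{-p}$ points.

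Move all these points to an $\epsilon'$-net. This shows that the flows have entropy at most $Cd\epsilon^{-q}$ at scale $C\epsilon$ for the distance $\sup_t\mathrm D_\Phi$. By Assumption 2.2, this covers the contribution of $f$.

Next consider $\varphi$. Let $\gamma^{(j)}$ be the linear interpolant of $\gamma$ with mesh $2^{-j}$. Up to an error $C\epsilon$, the integral $\int_0^1\varphi_t(\gamma_t)\,\mathrm dt$ equals
$$\int_0^1\varphi_t(\gamma^{(0)}_t)\,\mathrm dt+\sum_{j<l}2^{-j}\sum_{|I|=2^{-j}}\frac1{|I|}\int_I\big[\varphi_t(\gamma_t^{(j+1)})-\varphi_t(\gamma_t^{(j)})\big]\mathrm dt,$$
where $I$ runs over dyadic intervals.

The average over $I$ is a Lipschitz function of the positions at the endpoints and midpoint of $I$. These three points have diameter at most $C2^{-j/2}$. By (13), the class of such functions has Rademacher complexity at most $(C2^{-j}/n)^{1/p}$. By Lemma 2.5(c), its entropy at scale $\epsilon'$ is at most
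$$Cd^2\big(1+2^{-j}(\epsilon')^{-p}\big)\log^2(2/\epsilon').$$
The first integral is handled in the same way using (1). Summing over $I$ and $j$ gives entropy at most $Cd^2\epsilon^{-q}$ at scale $C\epsilon$. ∎

**Proposition A.2.** An RKHS unit ball satisfying Assumption 2.1(b) satisfies (13) with $p=2$ and $A=A_1$. The Barron unit ball of [9, Section 3.2] satisfies (13) for every $p>2$, with $A=C_p\sqrt d$.

*Proof.* For a kernel $\mathsf k$, the Lipschitz bound gives $\|\mathsf k(x,\cdot)-\mathsf k(y,\cdot)\|\le A_1|x-y|$. The first claim follows by computing the second moment of
$$\Big\|\sum_i\xi_i\big(\mathsf k(x^i,\cdot)-\mathsf k(y^i,\cdot)\big)\Big\|.$$

For the Barron ball, it suffices to consider the functions $\varphi(x)=(w\cdot x+b)_+$ with $|w|\le1$. For these,
$$\varphi(x)-\varphi(y)=\int_0^1\mathbf 1\{w\cdot(y+s(x-y))+b>0\}\;w\cdot(x-y)\,\mathrm ds.$$
For fixed $s$, half-spaces select at most $(n+1)^{d+1}$ subsets $S\subset[n]$. For each subset, $|\sum_{i\in S}\xi_i(x^i-y^i)|$ has sub-Gaussian norm at most $C\delta\sqrt n$. The left side of (13) is therefore at most
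$$C\delta\sqrt{d\log(2n)/n}\le C_p\sqrt d\,\delta n^{-1/p}.\qquad∎$$
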